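\documentclass[10pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dG}{\mathrm{d}\Gamma}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\sfc}{\mathsf{c}}
\newcommand{\FG}{F_{\mathrm{GUE}}}
\DeclareMathOperator{\Ai}{Ai}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\numberwithin{equation}{section}

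\title{Intervalley repulsion restores Tracy--Widom fluctuations at the square-root edge of a split Fermi sea}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study lattice fermions in a linear potential, with finite-range hopping of order $\theta\to\infty$, whose dispersion has $n\geq2$ global minima (valleys), all quadratic. The Fermi sea next to the edge then has $n$ cuts, and without interactions the edge fluctuations follow a product of $n$ Tracy--Widom distributions. We prove that this law is unstable under finite-range density--density interactions of strength $g$. Suppose that the interaction is repulsive between valleys, meaning that an explicit quadratic form is positive definite, and that either the pair potential is non-negative or $g/\theta$ is small. If $g\gg\theta^{2/3}$, the rightmost particles of any ground state converge to a single Airy point process, whose scale is set by the heaviest valley. The threshold is sharp, since for $g\ll\theta^{2/3}$ the limit consists of $n$ independent Airy processes. If instead the form takes a negative value, $g\gg\theta^{2/3}$ and $g/\theta$ is small, the edge undergoes an additional displacement of order $g^2/\theta$. The proofs use neither integrability nor positivity of the ground state.
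\end{abstract}

\section{Introduction}

\subsection{Context}

The last particle of a trapped one-dimensional free Fermi gas typically fluctuates like the largest eigenvalue of a random Hermitian matrix~\cite{Eisler,DL}. The reason is that near the edge of the gas the one-particle Hamiltonian looks like $-\partial_x^2+x$, and the projection on the negative spectrum of this operator is the Airy kernel~\cite{PS}. The determinantal point process with this kernel is the \emph{Airy process}, and its largest point has the GUE Tracy--Widom distribution~\cite{TW}. Explicitly,
\begin{equation}
\mathcal{A}(x,y)=\int_0^\infty\Ai(x+t)\Ai(y+t)\,\mathrm{d}t,\qquad \FG(s)=\det(1-\mathcal{A})_{L^2([s,\infty))}.
\end{equation}

Walsh~\cite{Walsh} found an exception among lattice models. If the dispersion has $n$ global minima, the Fermi sea next to the edge is split into $n$ pieces. By averaging over the oscillations of the correlation kernel, she argued that the limiting distribution is $\FG^2$ for two symmetric quadratic minima, and she conjectured $\FG^n$ for $n$ of them. She also treated flatter minima, where the higher-order distributions of~\cite{LDMS,BBW} appear. Powers of $\FG$ had been found earlier for coloured permutations~\cite{Borodin}.

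To know whether such a law is universal, one has to know whether it survives interactions. For an unsplit sea, St\'ephan~\cite{Stephan} argued, with numerical support, that short-range interactions leave the Tracy--Widom law intact because the gas is dilute at its edge. One might expect the same for the product law. We prove that the opposite holds for quadratic minima. A repulsion between the pieces of the sea, even one which is negligible compared with the hopping, merges the $n$ Airy processes into one, and we find the exact order of the coupling at which this happens.

The closest rigorous work that we know of concerns the ground state energy of homogeneous dilute gases of fermions with spin~\cite{ARS}. Energy asymptotics of that kind do not determine the law of a few particles attached to a dense bulk. A discontinuity of an edge law at zero coupling was recently derived by Krajnik~\cite{Krajnik} in a different setting, the time evolution of the integrable XXZ chain.

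\subsection{Main model and related models}

The sites are the elements of $\Z'=\Z+\frac12$. A \emph{configuration} is a set $S=\{k_1>k_2>\cdots\}\subset\Z'$ which differs from the set of negative sites in finitely many places. Its \emph{charge} $q$ is the number of occupied positive sites minus the number of empty negative sites. The configurations form an orthonormal basis of the Fock space $\cF$, on which the fermionic operators $c_k^\dagger,c_k$ act as usual, and we write $N_k=c_k^\dagger c_k$.

Fix finitely supported real sequences $(\gamma_r)_{r\geq1}$ and $(v(r))_{r\geq1}$, and let $\bar v=\sum_rv(r)$. For $\theta>0$ and $g=g(\theta)\geq0$, our Hamiltonian is
\begin{equation}\label{eq:H}
H=\sum_{k\in\Z'}\Big[k(N_k-\ind_{k<0})-\theta\sum_{r\geq1}r\gamma_r(c_k^\dagger c_{k+r}+c_k^\dagger c_{k-r})+g\sum_{r\geq1}v(r)(N_kN_{k+r}-\ind_{k+r<0})\Big].
\end{equation}
It conserves the charge, and in each charge sector its spectrum is discrete and bounded below (Appendix~\ref{app}). Let $E$ be its lowest eigenvalue at charge zero, and let $\Psi$ be any normalised eigenvector for $E$ in that sector. We study the random configuration with law $\P(S)=|\Psi(S)|^2$ as $\theta\to\infty$, and in particular its rightmost site $k_{\max}=k_1$. The model is related to several others.

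\paragraph*{(i) Hermitian Schur measures:} At $g=0$, \eqref{eq:H} is the Hamiltonian of~\cite{Walsh} up to a constant, and $\P$ is a Schur measure~\cite{Okounkov}. For $g>0$ we have no formula for $\P$.

\paragraph*{(ii) Spin chains:} If only $\gamma_1$ and $v(1)$ are non-zero, the Jordan--Wigner transformation gives the XXZ chain in a linear field, one of the models of~\cite{Stephan}. A split Fermi sea requires longer hops. The model is then in general not integrable, and its off-diagonal matrix elements have both signs.

\paragraph*{(iii) Multicomponent gases:} At low density, particles near different minima of the dispersion behave as different species. This picture is familiar for magnons in frustrated chains~\cite{KHGV}. For two minima, it relates~\eqref{eq:H} heuristically to the Gaudin--Yang gas~\cite{Gaudin,Yang} in a linear potential.

\subsection{Main results}

\paragraph*{The valleys} The dispersion is $-\theta D(\phi)$, where
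\begin{equation}
D(\phi)=\sum_{r\geq1}2r\gamma_r\cos r\phi,\qquad b=\max D .
\end{equation}
We call the maximisers $\chi_1,\dots,\chi_n\in(-\pi,\pi]$ of $D$ the \emph{valleys}. For $x$ slightly below $b$, the free Fermi sea $\{D\geq x\}$ has $n$ cuts. \emph{Throughout the paper we assume that $n\geq2$ and that every valley is quadratic}, that is, $d_a:=-D''(\chi_a)/2>0$ for all $a$. We label the valleys so that $d:=d_1$ is the smallest of the $d_a$, which corresponds to the largest effective mass, and we put $\kappa_a=d_a/d$. The rescaled positions are
\begin{equation}\label{eq:x}
x(k)=\frac{k-b\theta-g\bar v}{(d\theta)^{1/3}},\qquad x_i=x(k_i).
\end{equation}

\paragraph*{The interaction between valleys} To a complex antisymmetric $n\times n$ matrix $\alpha$ we associate a two-particle plane wave and its mean interaction energy,
\begin{equation}
\psi_\alpha(k,l)=\sum_{a,a'}\alpha_{aa'}e^{i\chi_ak+i\chi_{a'}l},\qquad
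\cB(\alpha)=\sum_{r\geq1}v(r)\lim_{\ell\to\infty}\frac1\ell\sum_{0<k<\ell}|\psi_\alpha(k,k+r)|^2 .
\end{equation}
For two cuts, this quadratic form reduces to one number:
\begin{equation}\label{eq:twocut}
\cB(\alpha)=4|\alpha_{12}|^2\sum_{r\geq1}v(r)\sin^2\frac{r(\chi_1-\chi_2)}2 .
\end{equation}
For any $n$, it is positive definite if $v\geq0$ and $v(r)>0$ for $1\leq r\leq n/2$. Indeed, if $\cB(\alpha)=0$, then $l\mapsto\psi_\alpha(k,l)$ vanishes for $|l-k|\leq n/2$, and a combination of $n$ plane waves which vanishes at $n$ consecutive sites is zero.

\paragraph*{A single Airy process} Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\cB$ be positive definite. There is $U_0>0$, depending only on $\gamma$ and $v$, with the following property. Suppose that $g/\theta^{2/3}\to\infty$, and that either $v\geq0$ or $g\leq U_0\theta$. Then for every $p$, the vector $(x_1,\dots,x_p)$ converges in law to the $p$ largest points of the Airy process. In particular,
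\begin{equation}
\lim_{\theta\to\infty}\P\bigg(\frac{k_{\max}-b\theta-g\bar v}{(d\theta)^{1/3}}<s\bigg)=\FG(s).
\end{equation}
\end{theorem}

The limit does not depend on the number of cuts, or on the masses of the lighter valleys. For $v\geq0$ there is no upper bound on the coupling.

\paragraph*{When the product law survives} The next result shows that $\theta^{2/3}$ is the true threshold.

\begin{theorem}\label{thm:weak}
Suppose that either \textup{(a)} $g/\theta^{2/3}\to0$, or \textup{(b)} $v\geq0$, $\cB=0$ and $g/\theta^{4/3}\to0$. Then for every $p$, the vector $(x_1,\dots,x_p)$ converges in law to the $p$ largest points in the union of $n$ independent Airy processes, dilated by the factors $\kappa_1^{1/3},\dots,\kappa_n^{1/3}$. In particular,
\begin{equation}
\lim_{\theta\to\infty}\P(x_1<s)=\prod_{a=1}^n\FG(\kappa_a^{-1/3}s).
\end{equation}
\end{theorem}

For $g=0$ and equal masses, this is the law predicted in~\cite{Walsh}.

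\paragraph*{Attraction} Above the same threshold, an attraction between valleys moves the edge out of the window~\eqref{eq:x}. Here we determine the order of the displacement, but not the fluctuations.

\begin{theorem}\label{thm:attr}
Suppose that $\cB(\alpha)<0$ for some $\alpha$. There are $U_0,C>0$, depending only on $\gamma$ and $v$, such that if $g/\theta^{2/3}\to\infty$ and $g\leq U_0\theta$, then
\begin{equation}
\lim_{\theta\to\infty}\P\big(C^{-1}g^2/\theta\leq k_{\max}-b\theta-g\bar v\leq Cg^2/\theta\big)=1 .
\end{equation}
\end{theorem}

\paragraph*{Examples with two cuts} For $n=2$, $v\geq0$ and $g=U\theta$ with $U>0$ fixed, Theorems~\ref{thm:main} and~\ref{thm:weak} cover every case. The limit is $\FG^2$ if the sum in~\eqref{eq:twocut} vanishes, and $\FG$ otherwise. Take for instance the example $\gamma=(1,-\frac13,0,\dots)$ of~\cite{Walsh}, whose valleys are $\pm\arccos\frac38$, and the nearest-neighbour repulsion $v(r)=\ind_{r=1}$. Then
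\begin{equation}
\lim_{\theta\to\infty}\P\Big(k_{\max}<\big(\tfrac{41}{24}+U\big)\theta+s\big(\tfrac{55}{24}\theta\big)^{1/3}\Big)=\begin{cases}\FG(s)^2,&U=0,\\ \FG(s),&U>0.\end{cases}
\end{equation}
An exceptional case is $\gamma=(1,-\frac14,0,\dots)$, with valleys $\pm\frac\pi3$, and $v(r)=\ind_{r=3}$. There the limit is $\FG^2$ for every $U\geq0$.

\subsection{Outline}

We never determine the state in the bulk. Instead we use that no local modification of $\Psi$, including one which changes the number of particles, can lower its grand canonical energy. In Section~\ref{sec:density}, after a heuristic discussion, we deduce bounds on the density near the edge and prove Theorem~\ref{thm:attr}. In Section~\ref{sec:weak} we characterise the limiting processes by two linear inequalities and prove Theorem~\ref{thm:weak}. In Section~\ref{sec:strong} we prove Theorem~\ref{thm:main}. There the inequalities are applied to new spinless fermions, obtained by detaching the leading particles from the rest of the system and from their valley labels. Appendix~\ref{app} describes the model in terms of partitions and computes its chemical potential.

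\section{Density estimates near the edge}\label{sec:density}

Throughout, $\theta$ is large. The letter $C$ denotes positive constants which may change from line to line and depend only on $\gamma$, $v$ and any subscripts. The symbol $o(1)$ refers to $\theta\to\infty$ with all auxiliary parameters fixed. We fix $r_0\geq n$ such that $\gamma_r=v(r)=0$ for $r>r_0$. A \emph{hop} moves one particle to an empty site at distance at most $r_0$.

\subsection{The rescaled Hamiltonian and heuristics for the threshold}

Set
\begin{equation}
L=(d\theta)^{1/3},\qquad G=g/L^2,\qquad \cH=L^{-1}(H-g\bar vq-E),\qquad Q(\Phi)=\langle\Phi,\cH\Phi\rangle .
\end{equation}
We show in Appendix~\ref{app} that
\begin{equation}\label{eq:gs}
\cH\geq0\quad\text{on the whole of }\cF,\qquad\cH\Psi=0,
\end{equation}
and that the domain of $\cH$ is preserved by the $c_k,c_k^\dagger$ and by bounded functions of the configuration. We write $\langle\cdot\rangle$ for expectations in $\Psi$, $\dG(A)=\sum_{k,l}A_{kl}c_k^\dagger c_l$, and $c(\psi)=\sum_k\overline{\psi(k)}c_k$. Recall that $\|c(\psi)\|=\|\psi\|$.

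The one-particle part of $\cH$ is $h=T+x$, where $T\geq0$ is the Fourier multiplier $T(\phi)=L^2(b-D(\phi))/d$ and $x$ is multiplication by $x(k)$. That is,
\begin{equation}\label{eq:comm}
[c_k,\cH]=\sum_lh_{kl}c_l+\frac gL\sum_{l\neq k}v(|k-l|)N_lc_k .
\end{equation}
For $f:\R\to\CC^n$ piecewise smooth with compact support, define
\begin{equation}
\iota f(k)=L^{-1/2}\sum_ae^{i\chi_ak}f_a(x(k)),\qquad\text{and let}\quad\fh=\bigoplus_a(-\kappa_a\partial_x^2+x).
\end{equation}
Riemann sums, summation by parts and Taylor's formula give
\begin{equation}\label{eq:iota}
\langle\iota f,\iota f'\rangle\to\langle f,f'\rangle,\qquad\text{and}\quad\|h\iota f-\iota\fh f\|=O(1/L)\quad\text{if }f\text{ is of class }C^3 .
\end{equation}

\paragraph*{Heuristics} For two particles with envelopes $f,f'$ in different valleys, the interaction energy is of order $G\int|f|^2|f'|^2$. Within one valley, this leading term cancels by antisymmetry. The edge should therefore be described by $n$ species with a contact interaction of strength $G$. As $G\to0$ they decouple. As $G\to\infty$ the particles become impenetrable, and the positions of impenetrable particles behave as free spinless fermions whatever their internal labels~\cite{Girardeau,OS}. This suggests the threshold $g\asymp L^2\asymp\theta^{2/3}$. The proofs below do not rely on this picture.

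\subsection{Upper bounds}

\paragraph*{Kinetic energy in a block} Let $z_a=e^{i\chi_a}$ and $P(z)=\prod_a(z-z_a)=\sum_jp_jz^j$. We also write $P$ for the difference operator $P\psi(k)=\sum_jp_j\psi(k+j)$, which plays the role of a gradient. Since the valleys are quadratic,
\begin{equation}\label{eq:TP}
C^{-1}L^2P^*P\leq T\leq CL^2P^*P .
\end{equation}
Let $\tau_k=(\sum_jp_jc_{k+j})^\dagger(\sum_jp_jc_{k+j})$. For a \emph{block} $I$ of $\ell$ consecutive sites, let $\tau_I$ and $\|P\psi\|_I^2$ be the sums of $\tau_k$ and of $|P\psi(k)|^2$ over those $k$ with $\{k,\dots,k+n\}\subset I$. Let $N_I=\sum_{k\in I}N_k$, and let $\Pi_I$ be the orthogonal projection on the span of the functions $\ind_I(k)e^{i\chi_ak}$.

The roots of $P$ are simple and of modulus one, so the solutions of $P\psi=0$ are bounded. Variation of constants and the Cauchy--Schwarz inequality give, for $k=\min I$ and $l\in I$,
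\begin{equation}\label{eq:rec}
|\psi(l)|^2\leq C\sum_{0\leq r<n,\ k+r\in I}|\psi(k+r)|^2+C\ell\|P\psi\|_I^2 .
\end{equation}
Subtracting a combination of plane waves which agrees with $\psi$ on the first $n$ sites, we get $\|(\ind_I-\Pi_I)\psi\|^2\leq C\ell^2\|P\psi\|_I^2$. Moreover $\Pi_I$ has rank at most $n$, and the Gram matrix of the plane waves on $I$ is $\ell$ times the identity up to bounded terms. Hence
\begin{equation}\label{eq:block}
\dG(\ind_I-\Pi_I)\leq C\ell^2\tau_I,\qquad N_I\leq n+C\ell^2\tau_I,\qquad\|\Pi_I\delta_k\|^2\leq C/\ell .
\end{equation}

\paragraph*{Bounds on the interaction} We use the weight $\eta_k=\min(1,e^{x(k)})$, which satisfies $\eta_k/\eta_l\leq e^{|k-l|/L}$. Set
\begin{gather*}
\cN=\sum_k\eta_k^2\langle N_k\rangle,\qquad\cT=L^2\sum_k\eta_k^2\langle\tau_k\rangle,\\
\cW=\sum_k\sum_{r=1}^{r_0}\eta_k^2\langle N_kN_{k+r}\rangle,\qquad\cV=\sum_k\sum_{r=1}^{r_0}v(r)(\eta_k^2+\eta_{k+r}^2)\langle N_kN_{k+r}\rangle .
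\end{gather*}
These sums, and those below, converge because $\sum_{k>0}k\langle N_k\rangle<\infty$. Clearly $|\cV|\leq C\cW$.

\begin{lemma}\label{lem:int}
\textup{(a)} For $1\leq\ell\leq L$ we have $\cW\leq C(\ell L^{-2}\cT+\cN/\ell)$.

\textup{(b)} If $\cB$ is positive definite, then $\cV\geq C^{-1}\cW-CL^{-2}\cT$.
\end{lemma}

\begin{proof}
(a) We may assume $\ell=2^m$. Take nested partitions of $\Z'$ into blocks of $2^j$ sites, $0\leq j\leq m$, and let $\Pi_j$ be the sum of the $\Pi_I$ over the $j$th partition. Then $1=\Pi_0\geq\Pi_1\geq\cdots$. Put $c_k^{(j)}=c(\Pi_j\delta_k)$. By~\eqref{eq:block},
\[
\|c_k^{(j)}\|\leq C2^{-j/2},\qquad\sum_k\eta_k^2\|(c_k^{(j)}-c_k^{(j+1)})\Psi\|^2\leq C4^jL^{-2}\cT,\qquad\sum_k\eta_k^2\|c_k^{(m)}\Psi\|^2\leq C\cN .
\]
Now $\langle N_kN_l\rangle=\|c_kc_l\Psi\|^2$ for $k\neq l$, and
\[
c_kc_l=c_k^{(m)}c_l^{(m)}+\sum_{j<m}\Big[c_k^{(j+1)}(c_l^{(j)}-c_l^{(j+1)})-c_l^{(j)}(c_k^{(j)}-c_k^{(j+1)})\Big].
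\]
Bound the left factor of each product by its norm. The triangle inequality then gives $\cW^{1/2}\leq C2^{-m/2}\cN^{1/2}+C2^{m/2}L^{-1}\cT^{1/2}$.

(b) For a block $I$ of $\ell_0>r_0$ sites, let
\[
V_I=\sum_{k<l\text{ in }I}\frac{v(l-k)}{\ell_0-(l-k)}N_kN_l .
\]
On the two-particle space of $I$, the kernel of $\tau_I$ consists of the restrictions of the $\psi_\alpha$. On these, the form of $V_I$ equals $\cB(\alpha)+O(|\alpha|^2/\ell_0)$. Fix $\ell_0$ so that this is positive definite. As the space is finite-dimensional, $V_I+C\tau_I\geq C^{-1}$ on it for some $C$. Summing over all pairs of particles in $I$, of which there are at most $\ell_0^2$, we obtain for any number of particles
\[
V_I+C\tau_I\geq C^{-1}\sum_{k<l\text{ in }I}N_kN_l .
\]
The constants do not depend on the position of $I$. Multiply by $\eta_{\min I}^2$, take expectations and sum over all $I$. A pair of sites at distance $r$ lies in $\ell_0-r$ blocks, so the first term sums to $\frac12\cV+O(\cW/L)$. The claim follows for large $\theta$.
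\end{proof}

\begin{proposition}\label{prop:apriori}
Under the assumptions of Theorem~\ref{thm:main} or Theorem~\ref{thm:weak},
\begin{equation}\label{eq:apriori}
\cT+\sum_k\eta_k^2(1+|x(k)|)\langle N_k\rangle\leq C,\qquad L\cW\leq C,\qquad g\cV\leq CL .
\end{equation}
Under those of Theorem~\ref{thm:main}, moreover, $L\cW\to0$.
\end{proposition}

\begin{proof}
By~\eqref{eq:gs}, $\langle c_k^\dagger[c_k,\cH]\rangle=-Q(c_k\Psi)\leq0$. Insert~\eqref{eq:comm}, multiply by $\eta_k^2$, sum over $k$ and take the real part. Since $\frac12(\eta_k^2+\eta_l^2)=\eta_k\eta_l+\frac12(\eta_k-\eta_l)^2$, the kinetic term is $\langle\dG(\eta T\eta)\rangle+O(\cN)$. By~\eqref{eq:TP}, and since $\eta_{k+j}=\eta_k(1+O(1/L))$, it is at least $\epsilon_0\cT-C\cN$ for a constant $\epsilon_0>0$. Thus
\begin{equation}\label{eq:basic}
\epsilon_0\cT+\sum_k\eta_k^2x(k)\langle N_k\rangle+\frac gL\cV\leq C\cN .
\end{equation}
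In every case under consideration, $\frac gL\cV\geq-\frac{\epsilon_0}2\cT-C\cN$. This is trivial if $v\geq0$. If $G\to0$, it follows from Lemma~\ref{lem:int}(a) with $\ell=L$. If $\cB$ is positive definite, it follows from Lemma~\ref{lem:int}(b) as soon as $g/L^3$ is small enough, and this defines $U_0$. Hence
\begin{equation}\label{eq:basic2}
\frac{\epsilon_0}2\cT+\sum_k\eta_k^2(x(k)-C)\langle N_k\rangle\leq0 .
\end{equation}

The negative terms are controlled by the Pauli principle. We claim that for $0<\epsilon\leq1$ and $\Lambda>0$,
\begin{equation}\label{eq:pauli}
\sum_{x(k)<\Lambda}\eta_k^2(\Lambda+|x(k)|)\langle N_k\rangle\leq C\epsilon\cT+C_{\epsilon,\Lambda}.
\end{equation}
For an integer $m\leq\Lambda$, let $\mu=\Lambda+|m|+1$. Cut the sites with $m\leq x(k)<m+1$ into $O(\sqrt{\mu/\epsilon})$ blocks, each of which is a single site or has at most $L\sqrt{\epsilon/\mu}$ sites. By~\eqref{eq:block}, summing over these sites, $\mu\sum N_k\leq C_\epsilon\mu^{3/2}+C\epsilon L^2\sum\tau_k$. Multiplying by $\min(1,e^{2m})$ and summing over $m$ gives~\eqref{eq:pauli}.

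With $C$ as in~\eqref{eq:basic2} and $\Lambda=2C+1$, we have $x-C\geq\frac12(1+|x|)-2(\Lambda+|x|)\ind_{x<\Lambda}$. So~\eqref{eq:basic2} and~\eqref{eq:pauli}, with $\epsilon$ small, give the first bound in~\eqref{eq:apriori}. The second follows from Lemma~\ref{lem:int}(a) and the third from~\eqref{eq:basic}. Finally, Lemma~\ref{lem:int}(b) gives $L\cW\leq C/G+C/L$ when $\cB$ is positive definite.
\end{proof}

In particular, for $R\geq1$,
\begin{equation}\label{eq:upper}
\E\,\#\{i:x_i\geq-R\}\leq Ce^{2R},\qquad\P(x_1\geq R)\leq C/R .
\end{equation}

\subsection{Lower bounds}

\paragraph*{Localisation} We use a discrete form of the IMS formula~\cite{CFKS}. For a function $\varphi$ from configurations to $[0,\frac\pi2]$, let
\[
e_\varphi(S)=L^2\sum_{S'}(\varphi(S)-\varphi(S'))^2,
\]
where $S'$ ranges over the configurations obtained from $S$ by one hop. Let $A$ be either $\cH$, or $\dG(\zeta T\zeta)$ for a finitely supported function $0\leq\zeta\leq1$. Then $A\geq0$, and its off-diagonal elements are $O(L^2)$ and supported on hops. The energies of $\Psi\cos\varphi$ and $\Psi\sin\varphi$ add up to
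\[
\langle A\rangle+\sum_{S\neq S'}A_{SS'}\big[\cos(\varphi(S)-\varphi(S'))-1\big]\overline{\Psi(S)}\Psi(S').
\]
Dropping the second energy, we find for $\Phi=\Psi\cos\varphi$ that
\begin{equation}\label{eq:ims}
\langle\Phi,A\Phi\rangle\leq\langle A\rangle+C\,\E e_\varphi .
\end{equation}

\begin{lemma}\label{lem:void}
Let $g$ be arbitrary and $s\in\R$. Suppose that there is a normalised state of one or two particles, supported in $\{|x(k)-s|\leq1\}$, whose energy $\mathcal{E}$ for $h$, respectively $h_1+h_2+\frac gLv(|k_1-k_2|)$, is negative. Then $\P(\min_i|x_i-s|\geq3)\leq C/|\mathcal{E}|$.
\end{lemma}

\begin{proof}
Let $\Delta=\min_i|x_i-s|$ and $\varphi=\frac\pi2\min(1,(3-\Delta)_+)$. A hop changes $\Delta$ by at most $r_0/L$, and only if it starts within $r_0$ sites of one of the two points $s\pm\Delta$. So $e_\varphi\leq C$, and $\Phi=\Psi\cos\varphi$ has $Q(\Phi)\leq C$. This vector has no particle within distance $2$ of $s$. Creating the given particles therefore produces a vector of energy exactly $Q(\Phi)+\mathcal{E}\|\Phi\|^2$, which is non-negative by~\eqref{eq:gs}. Finally $\|\Phi\|^2\geq\P(\Delta\geq3)$.
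\end{proof}

A normalised wave packet $\iota f$, with $f$ a fixed bump translated to $s$, has $\mathcal{E}\leq s+C$. Applying the lemma to $M$ adjacent intervals of length $6$, we obtain
\begin{equation}\label{eq:lower}
\P(x_M\leq-R-6M)\leq CM/R\qquad\text{for }R\geq C .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:attr}]
Since $LG^2=g^2/(d\theta)$, we must show that $x_1\asymp G^2$ with probability tending to one. Note that $G\to\infty$ and $L/G\geq d/U_0$.

For the lower bound, take $\alpha$ with $\cB(\alpha)<0$, a smooth real bump $f$ supported in $[-1,1]$, and the real number $k_0$ with $x(k_0)=s$. Let
\[
\psi(k,l)=\psi_\alpha(k,l)f\Big(\frac{k-k_0}\ell\Big)f\Big(\frac{l-k_0}\ell\Big),\qquad C\leq\ell\leq L .
\]
Then $\|\psi\|^2\asymp\ell^2$. Applying $P$ in either variable gives a function of bounded norm, and $\sum_{k,r}v(r)|\psi(k,k+r)|^2=\ell\,\cB(\alpha)\int f^4+O(1)$. After normalisation,
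\[
\mathcal{E}\leq2s+2+CL^2/\ell^2-g/(CL\ell).
\]
Take $\ell=\Lambda L/G$ with $\Lambda$ a large constant. Then $\mathcal{E}\leq2s+2-4\epsilon_1G^2$ for a constant $\epsilon_1>0$. Lemma~\ref{lem:void} with $s=\epsilon_1G^2$ gives $\P(x_1\leq\epsilon_1G^2-3)\to0$.

For the upper bound, replace $x(k)$ by $x(k)-s$ in the weight $\eta$ and in the proof of Proposition~\ref{prop:apriori}. The only change to~\eqref{eq:basic} is an extra term $s\cN$ on the left. Lemma~\ref{lem:int}(a) with $\ell=\epsilon L/G$ gives $\frac gL|\cV|\leq C\epsilon\cT+C\epsilon^{-1}G^2\cN$. Fix $\epsilon$ with $C\epsilon\leq\epsilon_0/2$, then $U_0$ so that $\ell\geq1$, and take $s=C\epsilon^{-1}G^2$. We obtain~\eqref{eq:basic2} for the shifted positions, and hence $\P(x_1\geq2s)\leq C/s\to0$.
\end{proof}

\section{Edge asymptotics for weakly coupled valleys}\label{sec:weak}

\subsection{A characterisation of the limit}

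We need a convergence criterion in two settings.
\begin{itemize}
\item On the \emph{lattice}, the state is $\Psi$, $\mathfrak{H}=L^2(\R;\CC^n)$, $\fh$ is as above and $\sfc(f)=c(\iota f)$. We identify an interval $I\subset\R$ with the block $\{k:x(k)\in I\}$, and call $L^2\langle\tau_I\rangle$ the kinetic energy in $I$.
\item On the \emph{line}, we have for each $\theta$ a mixed state of $M(\theta)\to\infty$ spinless fermions. Here $\mathfrak{H}=L^2(\R)$, $\fh=-\partial_x^2+x$, and $\sfc(f)$ is the usual annihilation operator. The kinetic energy in $I$ is the expectation of $\sum_i\partial_i^*\ind_I(x_i)\partial_i$, and $\Pi_I$ is the projection on the span of $\ind_I$.
\end{itemize}
In both settings, $x_1>x_2>\cdots$ denote the ordered positions. The criterion is an asymptotic form of the uniqueness of free fermion ground states in the absence of zero modes, see~\cite[Section~5.3]{BR}.

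\begin{lemma}\label{lem:char}
In either setting, suppose that as $\theta\to\infty$ the kinetic energy in each bounded interval stays bounded, that $x_1$ is bounded above in probability, and that for all smooth compactly supported $f\in\mathfrak{H}$,
\begin{equation}\label{eq:char}
\limsup_{\theta\to\infty}\Re\langle\sfc(f)^\dagger\sfc(\fh f)\rangle\leq0\leq\liminf_{\theta\to\infty}\Re\langle\sfc(\fh f)\sfc(f)^\dagger\rangle .
\end{equation}
Then $(x_1,\dots,x_p)$ converges in law for every $p$. The limit is that of Theorem~\ref{thm:weak} on the lattice, and that of Theorem~\ref{thm:main} on the line.
\end{lemma}

\begin{proof}
The operator $-\kappa\partial_x^2+x$ is conjugate to multiplication by $x$, through a Fourier multiplier with cubic phase which preserves the Schwartz space. So $\fh$ is essentially self-adjoint on smooth compactly supported functions and has no eigenvalues. The projection $\ind_{\fh<0}$ is the direct sum of the kernels $\kappa^{-1/3}\mathcal{A}(\kappa^{-1/3}x,\kappa^{-1/3}y)$ over the components of $\fh$.

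\emph{The limiting state.} For piecewise smooth compactly supported $f$ we have $\|\sfc(f)\|\to\|f\|$. By separability, any sequence of values of $\theta$ has a subsequence along which the expectations of all monomials in these $\sfc(f),\sfc(f)^\dagger$ converge. By~\eqref{eq:iota}, the limits extend to a state on the algebra of canonical anticommutation relations over $\mathfrak{H}$. Its one-particle density $\rho$, defined by $\langle f,\rho f'\rangle=\lim\langle\sfc(f')^\dagger\sfc(f)\rangle$, satisfies $0\leq\rho\leq1$. By~\eqref{eq:char},
\[
\Re\langle\fh f,\rho f\rangle\leq0\leq\Re\langle\fh f,(1-\rho)f\rangle
\]
on a core, hence on the whole domain of $\fh$.

Let $f$ have compact spectral support in $(0,\infty)$, and put $f_t=e^{-t\fh}f$. The function $t\mapsto\langle f_t,\rho f_t\rangle$ is non-negative, non-decreasing, and tends to $0$ as $t\to\infty$. Therefore $\rho f=0$. The same argument with $e^{t\fh}$ and $1-\rho$ applies to negative spectral support, and we conclude that $\rho=\ind_{\fh<0}$.

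The limiting state is thus annihilated by $\sfc(f)$ for $f\in\ker\rho$ and by $\sfc(f)^\dagger$ for $f\in\ker(1-\rho)$. This determines it as the Fermi sea, whose moments are given by Wick's theorem. In particular, no subsequence is needed.

\emph{The point process.} Let $u:\R\to[0,1]$ be a compactly supported step function. Cut its support into intervals $I$ of length at most $\delta$, on which $u$ takes constant values $u_I$. The operators $N_I$ and $N_I'=\dG(\Pi_I)\leq N_I$ all commute and have integer spectrum. By~\eqref{eq:block} on the lattice, or the Poincar\'e inequality on the line, $\sum_I\langle N_I-N_I'\rangle\leq C_u\delta^2$ for large $\theta$. Hence
\[
\E\prod_i(1-u(x_i))=\Big\langle\prod_I(1-u_I)^{N_I'}\Big\rangle+O_u(\delta^2).
\]
By~\eqref{eq:iota}, $(1-u_I)^{N_I'}$ is within $o(1)$ in norm of $\prod_f(1-u_I\sfc(f)^\dagger\sfc(f))$, where $f$ runs over the normalised indicators of $I$ in each component of $\mathfrak{H}$. By Wick's theorem, the expectation on the right converges to $\det(1-u\Pi\rho)$, where $\Pi$ projects on the span of all these indicators. As $\delta\to0$ this tends to $\det(1-u\rho)$, because $\rho$ is locally trace class.

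This determinant is the product of the generating functionals of the dilated Airy processes. So the numbers of points in bounded intervals converge jointly in law. As $x_1$ is bounded above in probability, the same holds for half-lines $[s,\infty)$, and these counts determine the joint distribution function of $x_1,\dots,x_p$.
\end{proof}

\subsection{The product law}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
By Proposition~\ref{prop:apriori}, it remains to check~\eqref{eq:char} on the lattice. Let $\psi=\iota f$ and $Y_{kl}=\psi(k)c_l-\psi(l)c_k$. By~\eqref{eq:comm},
\[
[c(\psi),\cH]=c(h\psi)+Z,\qquad Z=\frac gL\sum_{k<l}v(l-k)Y_{kl}^\dagger c_lc_k .
\]
The inequalities $Q(c(\psi)\Psi)\geq0$ and $Q(c(\psi)^\dagger\Psi)\geq0$ read
\[
\langle c(\psi)^\dagger(c(h\psi)+Z)\rangle\leq0\leq\langle(c(h\psi)+Z)c(\psi)^\dagger\rangle .
\]
In view of~\eqref{eq:iota}, it suffices to show that the two terms containing $Z$ tend to zero. Now $c(\psi)$ anticommutes with $Y_{kl}$, and $[c_lc_k,c(\psi)^\dagger]=Y_{kl}$. By the Cauchy--Schwarz inequality, both terms are at most $C_f(\sqrt{\Sigma_1\Sigma_2}+\Sigma_1)$ in modulus, where
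\[
\Sigma_1=\frac gL\sum|v(l-k)|\,\|Y_{kl}\Psi\|^2,\qquad\Sigma_2=\frac gL\sum|v(l-k)|\,\langle N_kN_l\rangle ,
\]
and the sums are over the pairs $k<l$ which meet the support of $\psi$. By~\eqref{eq:apriori}, $\Sigma_2\leq C_f$ in both cases of the theorem.

In case (a), the bound $|\psi|\leq C_fL^{-1/2}$ gives $\Sigma_1\leq C_fG\to0$.

In case (b), let $v(r)>0$. Since $v\geq0$ and $\cB=0$, all the numbers $z_a^r$ are equal, so $P(z)$ divides $z^r-z_1^r$. Also $\psi(k+r)=z_1^r\psi(k)+O(L^{-3/2})$, and therefore
\[
Y_{k,k+r}=\psi(k)(c_{k+r}-z_1^rc_k)+O(L^{-3/2})c_k,\qquad\|(c_{k+r}-z_1^rc_k)\Psi\|^2\leq C\sum_{j=0}^{r}\langle\tau_{k+j}\rangle .
\]
Thus $\Sigma_1\leq C_fgL^{-4}(\cT+\cN)\to0$.
\end{proof}

\section{Edge asymptotics for repelling valleys}\label{sec:strong}

In this section we make the assumptions of Theorem~\ref{thm:main}. We construct states on the line which reproduce the law of the leading particles of $\Psi$ and satisfy~\eqref{eq:char}.

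\subsection{Separating the leading particles}

We begin with a local exclusion estimate, in the spirit of~\cite{DysonLenard,LS}.

\begin{lemma}\label{lem:coll}
For $R\geq1$ and $0<\delta\leq1$,
\[
\P\big(x_{i+1}\geq-R\text{ and }x_i-x_{i+1}\leq\delta\text{ for some }i\big)\leq C_R\delta^2+o(1).
\]
\end{lemma}

\begin{proof}
For a block $I$ of $\ell$ sites, let $W_I$ be the sum of $N_kN_l$ over $k<l$ in $I$ with $l-k\leq r_0$. Let $\psi(k,l)$ be antisymmetric on $I\times I$. Apply~\eqref{eq:rec} to $\psi(k,\cdot)$ on the part of $I$ which starts at $k$, use $\psi(k,k)=0$, and sum over $k<l$. This gives $1\leq C\ell W_I+C\ell^2\tau_I$ on the two-particle space. Averaging over pairs of particles extends it to all higher particle numbers, so
\[
\P(N_I\geq2)\leq C\ell\langle W_I\rangle+C\ell^2\langle\tau_I\rangle .
\]
Take blocks of $\ell=2\lceil\delta L\rceil$ sites, consecutive ones overlapping by half. Any two sites at distance at most $\delta L$ lie in a common block. Summing over the blocks which meet $\{x\geq-R\}$ bounds the probability by $C_R(\delta L\cW+\delta^2\cT)$, and Proposition~\ref{prop:apriori} concludes.
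\end{proof}

The exponent $2$ is just large enough for collisions to be removed at a small cost in energy.

\begin{lemma}\label{lem:sep}
Let $0<\epsilon<1$ and $R\geq2$. There are an integer $M\geq R$ and numbers $R',\delta>0$, independent of $\theta$, and for large $\theta$ a function $\varphi$ with $\P(\varphi\neq0)+\E e_\varphi\leq C\epsilon$, such that $\cos\varphi$ vanishes outside the event
\begin{equation}\label{eq:event}
x_1<R',\qquad x_M<-R-1,\qquad x_{M+1}>-R',\qquad y:=\min_{i\leq M}(x_i-x_{i+1})>\delta .
\end{equation}
\end{lemma}

\begin{proof}
By~\eqref{eq:upper}, choose $M\geq R$ with $\P(x_M\geq-R-3)\leq\epsilon$. By~\eqref{eq:upper} and~\eqref{eq:lower}, choose $R'$ with $\P(x_1\geq R'-2\text{ or }x_{M+1}\leq2-R')\leq\epsilon$. For $\delta<\frac14$, let $\varphi_1,\dots,\varphi_4$ be the truncations to $[0,1]$ of
\[
x_M+R+2,\qquad x_1-R'+1,\qquad1-R'-x_{M+1},\qquad\frac{\log(\sqrt\delta/y)}{\log(1/\sqrt\delta)},
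\]
and let $\varphi=\frac\pi2\max_j\varphi_j$. Then $\cos\varphi=0$ outside~\eqref{eq:event}.

A hop changes $k_i$ by at most $r_0$, and only if $k_i$ lies in the closed interval between its endpoints. So at most $C$ hops change a given $k_i$, and $\varphi_1,\varphi_2,\varphi_3$ contribute at most $C\epsilon$ to $\E e_\varphi$. We have $e_\varphi=0$ when $x_{M+1}<-R'-1$. The contribution of $\varphi_4$ is therefore at most
\[
\frac{CM}{(\log\delta)^2}\,\E\Big[y^{-2};\ \tfrac\delta2\leq y\leq2\sqrt\delta,\ x_{M+1}\geq-R'-1\Big]\leq\frac{C_{M,R'}}{|\log\delta|}+o(1).
\]
Here we split the range of $y$ into $O(|\log\delta|)$ dyadic intervals and applied Lemma~\ref{lem:coll} to each. The same lemma gives $\P(\varphi\neq0)\leq2\epsilon+C_{R'}\delta+o(1)$. It remains to take $\delta$ small.
\end{proof}

\paragraph*{Decoupling} Call a finitely supported function $\Phi:(\Z')^M\to\cF$ \emph{separated} if $\Phi(k_1,\dots,k_M)(S)=0$ unless the sequence $k_1,\dots,k_M,\max S$ decreases in steps larger than $r_0$. We identify it with a vector of $\cF$ by adding the $M$ particles to $S$. If its values lie in the domain of $\cH$, then
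\begin{equation}\label{eq:glue}
Q(\Phi)=\Big\langle\Phi,\Big(\sum_{i=1}^Mh_i\otimes1+1\otimes\cH\Big)\Phi\Big\rangle\qquad\text{in }\ell^2(\Z')^{\otimes M}\otimes\cF .
\end{equation}
Indeed, the added particles do not interact with any other particle, and a hop can neither cross one of the first $M$ gaps nor pick up a sign from these particles. The key point is that the rest of the system is governed by the same operator $\cH\geq0$, about which we need no further information.

\subsection{From the lattice to the line and back}

Let $\mathcal{D}$ be the domain of $\cH$, with the norm $(\|\cdot\|^2+Q)^{1/2}$. For a function $\Xi:\R^M\to\mathcal{D}$, define
\begin{equation}
\cQ(\Xi)=\int_{\R^M}\Big[\sum_{i=1}^M\big(\|\partial_i\Xi\|^2+x_i\|\Xi\|^2\big)+Q(\Xi)\Big]\mathrm{d}x_1\cdots\mathrm{d}x_M .
\end{equation}
A family of antisymmetric functions $\Xi:\R^M\to\mathcal{D}$, indexed by $\theta$ and with $M$ fixed, is \emph{admissible} if:
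\begin{itemize}
\item the supports lie in a fixed compact set;
\item the derivatives of order $0,1,2,3$ are continuous and bounded in $\mathcal{D}$, uniformly in $\theta$;
\item for some fixed $\delta'>0$, we have $\Xi(x_1,\dots,x_M)(S)=0$ unless $x(\max S)\leq\min_ix_i-\delta'$.
\end{itemize}

\begin{lemma}\label{lem:lift}
Every admissible family satisfies $\liminf_{\theta\to\infty}\cQ(\Xi)\geq0$.
\end{lemma}

\begin{proof}
Let $\zeta:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For $0<\beta<1$, put
\[
\Xi'=\sqrt{M!}\;\Xi\prod_{i<M}\zeta\big((x_i-x_{i+1})/\beta\big).
\]
By antisymmetry $\|\Xi\|=O(|x_i-x_{i+1}|)$, so the gradient of $\Xi'$ is bounded uniformly in $\beta$ and $\theta$. Within the chamber $x_1>\dots>x_M$, the cutoff only modifies $\Xi$ on a set of volume $O(\beta)$. Hence $\cQ(\Xi')=\cQ(\Xi)+O(\beta)$, uniformly in $\theta$.

Now put all $M$ particles in the heaviest valley, by setting
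\[
\Phi'(k_1,\dots,k_M)=L^{-M/2}e^{i\chi_1(k_1+\dots+k_M)}\,\Xi'(x(k_1),\dots,x(k_M)).
\]
For large $\theta$ this function is separated. Use~\eqref{eq:glue}, Taylor's formula as in~\eqref{eq:iota} with $\kappa_1=1$, and Riemann sums. The errors are uniform by admissibility, and we get $0\leq Q(\Phi')=\cQ(\Xi')+o(1)$. Let $\theta\to\infty$ and then $\beta\to0$.
\end{proof}

In the other direction we keep the valley labels as spectators. They are attached to the ranks $1,\dots,M$, and antisymmetrisation does not act on them. For a function with several components, $\cQ$ denotes the sum over the components.

\begin{proposition}\label{prop:line}
Let $\epsilon>0$ be small and $R\geq2$. There are $M\geq R$ and, for large $\theta$, a unit vector $\Xi\in\bigwedge^ML^2(\R)\otimes(\CC^n)^{\otimes M}\otimes\cF$ with the following properties.
\begin{enumerate}
\item[\textup{(a)}] Its $n^M$ components are admissible, and they only involve configurations with $x(\max S)<-R-1$.
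\item[\textup{(b)}] $\cQ(\Xi)\leq C\epsilon$.
\item[\textup{(c)}] For each $1$-Lipschitz function $u:\R^M\to[-1,1]$ of the ordered positions $x_1,\dots,x_M$, the expectations of $u$ in $\Xi$ and in $\Psi$ differ by at most $C\epsilon$.
\item[\textup{(d)}] The kinetic energy of $\Xi$ in any fixed bounded interval $I$ is at most $C_I+o(1)$.
\end{enumerate}
The constants $C$ and $C_I$ do not depend on $\epsilon$ or $R$.
\end{proposition}

\begin{proof}
Take $M,R',\delta,\varphi$ from Lemma~\ref{lem:sep}, and let $\Phi=\Psi\cos\varphi$. For large $\theta$ this vector is separated, and $Q(\Phi)\leq C\epsilon$ by~\eqref{eq:ims}. By~\eqref{eq:event} and~\eqref{eq:glue},
\begin{equation}\label{eq:bounded}
\Big\langle\Phi,\Big(\sum_iT_i\otimes1+1\otimes\cH\Big)\Phi\Big\rangle\leq C\epsilon+MR',
\end{equation}
and all the terms on the left are non-negative.

\emph{The one-particle map.} Fix a smooth $\omega\geq0$ supported in $[-1,1]$ with integral $1$. For $0<\sigma<\delta/4$, define $J:\ell^2(\Z')\to L^2(\R;\CC^n)$ by
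\[
(J\psi)_a(x)=L^{-1/2}\sum_k\frac1\sigma\,\omega\Big(\frac{x-x(k)}\sigma\Big)e^{-i\chi_ak}\psi(k).
\]
Let $\hat\omega(\xi)=\int e^{-i\xi x}\omega(x)\,\mathrm{d}x$ and $\xi_{aj}=L(\phi-\chi_a+2\pi j)$ for $j\in\Z$. By Plancherel's formula, $J^*J$ and $J^*(-\partial_x^2)J$ are the Fourier multipliers
\[
\sum_{a,j}|\hat\omega(\sigma\xi_{aj})|^2\qquad\text{and}\qquad\sum_{a,j}\xi_{aj}^2|\hat\omega(\sigma\xi_{aj})|^2 .
\]
Let $\xi=\xi_{aj}$ be the one of smallest modulus. As $\hat\omega$ decays rapidly, all the other terms add up to $o(1)$, uniformly in $\phi$. We have $1-C\sigma^2\xi^2\leq|\hat\omega(\sigma\xi)|^2\leq1$ and $\xi^2\leq CT(\phi)$. If $|\xi|\leq L^{1/4}$, then $T(\phi)=\kappa_a\xi^2+o(1)$ with $\kappa_a\geq1$. Otherwise $\xi^2|\hat\omega(\sigma\xi)|^2=o(1)$. Therefore
\begin{equation}\label{eq:J}
1-C\sigma^2T\leq J^*J\leq1+o(1),\qquad J^*(-\partial_x^2)J\leq T+o(1).
\end{equation}

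\emph{Positions.} Let $\mathbf{J}=J^{\otimes M}\otimes1$. All the operators in~\eqref{eq:J} commute, so $(1-\mathbf{J}^*\mathbf{J})^2\leq C\sigma^2\sum_iT_i+o(1)$. With~\eqref{eq:bounded}, this gives $\|(1-\mathbf{J}^*\mathbf{J})\Phi\|\leq C_{M,R'}\sigma+o(1)$.

The kernel of $J$ vanishes for $|x-x(k)|>\sigma$. Its modulus has integral $O(L^{-1/2})$ in $x$ and sum $O(L^{1/2})$ in $k$. By Schur's test, $\|u\mathbf{J}-\mathbf{J}u\|\leq C_M\sigma$ for $u$ as in (c). Hence, uniformly in such $u$,
\begin{equation}\label{eq:pos}
|\langle\mathbf{J}\Phi,u\mathbf{J}\Phi\rangle-\langle\Phi,u\Phi\rangle|\leq C_{M,R'}\sigma+o(1).
\end{equation}
As the supports are bounded, this also holds for $u=x_1+\dots+x_M$, with a larger constant. We now fix $\sigma$ so that the right-hand side is at most $\epsilon+o(1)$.

\emph{The vector $\Xi$.} The function $\mathbf{J}\Phi$ is supported where $x_i-x_{i+1}\geq\delta/2$ for all $i<M$. Its squared norm is $1+O(\epsilon)$, by~\eqref{eq:pos} with $u=1$. Let $\Xi$ be its normalised antisymmetric extension in the variables $x_1,\dots,x_M$. Property (c) follows from~\eqref{eq:pos} and $\P(\varphi\neq0)\leq C\epsilon$.

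By~\eqref{eq:J} and~\eqref{eq:bounded}, applying $\mathbf{J}$ increases the kinetic energy of the $M$ particles by at most $o(1)$. The same is true of the energy of the rest of the system, because $1\otimes\cH$ is non-negative and commutes with $\mathbf{J}$. The potential energy is controlled by~\eqref{eq:pos}. So $\cQ(\mathbf{J}\Phi)\leq Q(\Phi)+\epsilon+o(1)$, which proves (b).

By the Cauchy--Schwarz inequality and~\eqref{eq:bounded}, each derivative of $\mathbf{J}\Phi$ is bounded in $\mathcal{D}$, uniformly in the positions and in $\theta$. The support conditions in (a) follow from~\eqref{eq:event}, with $\delta'=\delta/2$.

Finally, let $0\leq\zeta\leq1$ be a compactly supported $1$-Lipschitz function of $x(k)$, equal to $1$ within distance $1$ of $I$. Then $J\psi=J\zeta\psi$ on $I$. By~\eqref{eq:J}, the kinetic energy of $\mathbf{J}\Phi$ in $I$ is at most
\[
(1+o(1))\sum_i\langle\Phi,(\zeta T\zeta)_i\Phi\rangle+o(1)\leq(1+o(1))\langle\Phi,\dG(\zeta T\zeta)\Phi\rangle+o(1),
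\]
where we used the analogue of~\eqref{eq:glue} for $\dG(\zeta T\zeta)\geq0$. By~\eqref{eq:ims} and~\eqref{eq:TP}, the last expectation is at most $C_I(\cT+\cN)+C\epsilon$. This proves (d).
\end{proof}

\subsection{The limiting distribution}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\Xi$ from Proposition~\ref{prop:line}. Tracing out the last two factors gives a state on the line, whose expectations we write $\langle\cdot\rangle_\Xi$. From now on $\fh=-\partial_x^2+x$. Let $f$ be smooth, of norm one and supported in $(-R,R)$, and let $0<t<1$. Consider the two pairs of operators
\begin{align*}
(A_0,A_1)&=\big(1-t\,\sfc(f)^\dagger\sfc(f),\ \sqrt{2t-t^2}\,\sfc(f)\big),\\
(A_0,A_1)&=\big(1-t\,\sfc(f)\sfc(f)^\dagger,\ \sqrt{2t-t^2}\,\sfc(f)^\dagger\big).
\end{align*}
The first partly empties the orbital $f$, and the second partly fills it. By property (a), the components of $A_0\Xi$ and $A_1\Xi$ are admissible, with $M$ or $M\pm1$ variables. Lemma~\ref{lem:lift} and property (b) give
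\begin{equation}\label{eq:channel}
\cQ(A_0\Xi)+\cQ(A_1\Xi)-\cQ(\Xi)\geq-C\epsilon-o(1).
\end{equation}

Both pairs satisfy $A_0^\dagger A_0+A_1^\dagger A_1=1$ and act trivially on $\cF$. So the energy of the rest of the system cancels exactly on the left of~\eqref{eq:channel}. What remains depends only on the one-particle density $\rho$ of $\Xi$. Let $\pi_f$ be the projection on $f$. By the anticommutation relations, the first pair replaces $\rho$ by $(1-t\pi_f)\rho(1-t\pi_f)$, and the second does the same to $1-\rho$. The left side of~\eqref{eq:channel} therefore equals, respectively,
\begin{gather*}
-2t\Re\langle\sfc(f)^\dagger\sfc(\fh f)\rangle_\Xi+t^2\langle f,\fh f\rangle\langle\sfc(f)^\dagger\sfc(f)\rangle_\Xi,\\
2t\Re\langle\sfc(\fh f)\sfc(f)^\dagger\rangle_\Xi-t^2\langle f,\fh f\rangle\langle\sfc(f)\sfc(f)^\dagger\rangle_\Xi .
\end{gather*}
Taking $t=\sqrt\epsilon$, we obtain
\begin{equation}\label{eq:approx}
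\Re\langle\sfc(f)^\dagger\sfc(\fh f)\rangle_\Xi\leq C_f\sqrt\epsilon+o(1),\qquad\Re\langle\sfc(\fh f)\sfc(f)^\dagger\rangle_\Xi\geq-C_f\sqrt\epsilon-o(1).
\end{equation}

Fix a sequence of smooth compactly supported functions which is dense in the graph norm of $\fh$. Take $R=j$ and $\epsilon=1/j$, and let the integer $j=j(\theta)$ tend to infinity slowly. More precisely, we require that Proposition~\ref{prop:line} apply, that the error terms in~\eqref{eq:approx} be at most $1/j$ for those of the first $j$ functions which are supported in $(-j,j)$, and that the error terms in (d) be at most $1$ for the intervals $[-1,1],\dots,[-j,j]$.

The resulting states satisfy~\eqref{eq:char} for our sequence of functions, and hence for all $f$, since $\|\sfc(f)\|=\|f\|$. Their kinetic energies in bounded intervals are bounded by (d). Their largest point is bounded above in probability by (c) and~\eqref{eq:upper}. By Lemma~\ref{lem:char}, their $p$ largest points converge in law to those of the Airy process. By (c), so do the $p$ largest points of $\Psi$.
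\end{proof}

\section{Conclusion and perspectives}

For quadratic valleys, the product of Tracy--Widom distributions associated with a split Fermi sea describes a fine-tuned situation. With two cuts and a non-negative finite-range interaction comparable to the hopping, it survives only when the sum in~\eqref{eq:twocut} vanishes. In every other such case the edge belongs to the ordinary Tracy--Widom class.

Several questions remain open. At $g\asymp\theta^{2/3}$ we expect a family of laws interpolating between $\FG^2$ and $\FG$, given by the Gaudin--Yang gas in a linear potential. A proof along our lines would need a substitute for Lemma~\ref{lem:char} for that interacting gas. In the attractive two-cut case, we expect the leading particles to form bound pairs which follow an Airy process. We have also left aside forms $\cB$ which are non-negative and degenerate but non-zero, and the flatter valleys of~\cite{Walsh}. For the latter, the kinetic energy involves higher derivatives, and the logarithmic cutoff of Lemma~\ref{lem:sep} no longer suffices.

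\appendix

\section{Random integer partition formulation}\label{app}

\paragraph*{Partitions and the domain of $H$} A configuration of charge $q$ corresponds to a partition $\lambda$ through $k_i=\lambda_i-i+\frac12+q$. The operator $H_0=\sum_kk(N_k-\ind_{k<0})$ is diagonal, with eigenvalue $|\lambda|+q^2/2$, and so has compact resolvent. Moreover,
\begin{equation}\label{eq:hooks}
\sum_k(N_kN_{k+r}-\ind_{k+r<0})=q-\sum_k(1-N_k)N_{k+r}.
\end{equation}
The last sum counts the possible moves of one particle by $r$ sites to the left, and depends only on $\lambda$. At charge zero, each such move starts at an occupied positive site or ends at an empty negative one. There are at most $\sqrt{|\lambda|}$ sites of each kind. The number of moves by $r$ sites to the right is larger by exactly $r$.

So a configuration allows $O(1+\sqrt{|\lambda|})$ hops, each of which changes $|\lambda|$ by at most $r_0$. By the Cauchy--Schwarz inequality, the operator $H_1=H-g\bar vq-H_0$ satisfies
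\[
\|H_1\Phi\|^2\leq C_{\theta,g}\langle\Phi,(1+H_0)\Phi\rangle .
\]
It is therefore infinitesimally bounded with respect to $H_0$. By the Kato--Rellich theorem, $H-g\bar vq$ is self-adjoint on the domain of $H_0$ and bounded below, and it has compact resolvent. This domain is preserved by each $c_k$ and $c_k^\dagger$ and by bounded functions of the configuration. Every vector in it satisfies $\sum_{k>0}k\langle N_k\rangle\leq\langle H_0\rangle<\infty$.

\paragraph*{The chemical potential} Translation by one site fixes $\lambda$ and increases $q$ by one. It commutes with the hopping terms, and hence with $H_1$ by~\eqref{eq:hooks}. The lowest eigenvalue of $H-g\bar vq$ at charge $q$ is thus exactly $E+q^2/2$. This proves~\eqref{eq:gs}, and explains the shift $g\bar v$ in~\eqref{eq:x}.

\paragraph*{Edge statistics of the partition} At charge zero, $\P$ is a probability law on partitions which deforms the Hermitian Schur measure. Since $\lambda_i=k_i+i-\frac12$, Theorems~\ref{thm:main} and~\ref{thm:weak} hold with $x_i$ replaced by $(\lambda_i-b\theta-g\bar v)/(d\theta)^{1/3}$, and Theorem~\ref{thm:attr} holds with $k_{\max}$ replaced by $\lambda_1$.

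\end{document}
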